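# Hiding I/O Latency When Completions Are Delivered One at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Time bounds for latency-hiding schedulers assume that the result of an I/O operation is available as soon as its latency has elapsed. In Cilk-L, the runtime of Singer, Agrawal and Lee, the result must first be delivered by the issuing worker's I/O thread, which takes completions from an `epoll` set. We ask whether latency hiding survives this step, in a model where each `epoll` operation takes unit time and ready lists are first-in first-out.

If each I/O thread serves a single ready list in order, it does not. There are programs of arbitrarily high parallelism on which Cilk-L's scheduler obtains only constant speedup. Against an adaptive environment, the same holds for every online scheduler.

We then give a deterministic I/O thread that uses the same interface and delivers every request of latency $\ell$ within $O(\ell)$ steps of its issue, provided an I/O call occupies its worker for a sufficiently large constant time. It uses $O(1)$ amortized operations per request and $O(\lg U)$ `epoll` sets, where $U$ bounds its outstanding requests. This yields time $O(T_1/P+T_\infty)$ for greedy schedulers, and the same bound in expectation for proactive work stealing with uniformly chosen deques. Finally, for I/O calls of constant duration, every deterministic I/O thread with this delivery guarantee needs $\Omega(\lg U)$ sets.

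## 1 Introduction

A task-parallel runtime hides latency by letting a worker do other work while an I/O operation is pending. Muller and Acar [10] gave the first time bound for such a runtime. Singer, Agrawal and Lee [13] improved it by representing I/O operations as futures and scheduling them with the proactive work stealer ProWS [15]. Their bound is $O(T_1/P+T_\infty\lg P)$ expected time on $P$ cores, where $T_1$ is the work and the span $T_\infty$ includes latencies.

Their system, Cilk-L, pairs each worker with an I/O thread. This thread keeps the worker's pending requests in a private `epoll` set and fills in their futures as they complete. The analysis omits the I/O thread and assumes that a future of latency $\ell$ is filled in after exactly $\ell$ steps.

The omission looks harmless, because an I/O thread does only a constant amount of work for each call its worker makes. However, requests issued far apart can complete together. A short request that completes just after such a burst waits for all of it, and the critical path can meet a burst on one core after another. We show that these waits can add up to a constant fraction of the *work*. This does not contradict the theorem of [13], whose model has no such waits.

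A natural remedy is to serve the most recently issued completed request first. Few requests can be issued during a short latency, so each request would wait only for a time proportional to its own latency. The difficulty is that `epoll` does not reveal which completed request is the youngest. That request may be at the end of a long ready list. Polling each request at ages $1,2,4,\dots$ finds it in time, but costs logarithmically many operations per request.

Our *tiered* I/O thread separates young requests from old ones only while it is delivering results. Each delivery pays for moving one young request into a less crowded set. The moves are undone when the burst is over.

**Summary of contributions.** All results are in the model of Section 3, where an I/O call takes a constant number $c\ge5$ of steps.

- For $c\ge64$, the tiered thread delivers a request of latency $\ell$ within $\ell+O(\ell/c+1)$ steps. It uses $O(1)$ amortized operations per request and $O(\lg U)$ sets. With it, greedy scheduling and uniform proactive work stealing take $O(T_1/P+T_\infty)$ expected time (Section 4).
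- With one ready list per core served in order, ProWS on $P>c$ cores takes $\Omega(T_1)$ expected time on fixed programs of arbitrarily high parallelism. If the environment chooses latencies and returned data adaptively, so does every online scheduler (Sections 5.1 and 5.2).
- A deterministic I/O thread with $O(1)$ sets must inflate some latency by a factor $U^{\Omega(1)}$. A constant factor requires $\Omega(\lg U)$ sets, so the tiered thread uses an asymptotically optimal number (Section 5.3).

## 2 Preliminaries

**Execution DAG.** We use the model of [13]. A computation built from `spawn`, `sync`, `fut-create` and `get` is a DAG of unit-time nodes with one root and out-degree at most two. An I/O call ends in a *setup node*, which issues a request. A heavy edge, weighted by the latency $\ell\ge1$, joins the setup node to a *put node*, which fills in the future. Other edges have weight one.

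The *work* $T_1$ is the number of nodes. The *span* $T_\infty$ is one plus the largest weight of a path. The *parallelism* is $T_1/T_\infty$. Workers execute all nodes except I/O put nodes, and such a node is *ready* once its parents have executed.

**Schedulers.** A scheduler is *greedy* if no worker idles while a ready node waits.

In *proactive work stealing*, each worker has an active deque. At a spawn it pushes the continuation on the bottom and runs the child. When it has no node to continue with, it pops from the bottom, or steals if the deque is empty. At a blocked `get` it suspends the whole deque, takes a new one, and steals. The matching put later pushes the node following the `get` on the bottom of the suspended deque.

ProWS gives suspended deques to random workers. A thief picks a random worker and then one of that worker's deques.

We also consider an idealization, *uniform* proactive work stealing. Here a thief picks uniformly among the $P$ active deques and the nonempty inactive ones, and takes the top node. If several thieves pick the same nonempty deque, one succeeds. For this scheduler we count a steal and the execution of the stolen node as one step.

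## 3 The System Model

**Requests.** As in the library described in [13], an I/O call places a request in the worker's communication queue and returns to its caller. We model it as an ordinary call of $c$ nodes, run by one worker in consecutive steps. The requests of one worker are thus issued at least $c$ steps apart. Padding the call achieves any constant $c$ and changes $T_1$ and $T_\infty$ by a constant factor.

A request issued at step $a$ with latency $\ell$ is *complete* from step $a+\ell$ on. Its *age* at step $t$ is $t-a$. It is *outstanding* until the issuing worker's I/O thread *delivers* it by executing its put node.

**The `epoll` interface.** Each I/O thread runs alongside its worker and owns some sets of requests. Each set has a *ready list*, which holds its complete members in the order in which they became complete members. Ties go to the older request. In one step, the thread may do constant bookkeeping and one of the following:

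- *accept* a request from the communication queue;
- *test* whether a given request is complete;
- *add* a request to a set, or *remove* it from a set;
- *pop* a set, which removes and returns the head of its ready list or reports that there is none;
- *put* a request that a test or pop has reported complete.

The thread may also *sleep* on a set until its ready list or the communication queue is nonempty.

An I/O thread has *stretch* $s$ if it always delivers a request of latency $\ell$ within $s\ell$ steps of its issue.

**The FIFO thread.** The description in [13] does not prescribe a service order, so we take the order of the ready list. The *FIFO thread* has one set. If a new request is waiting, it spends three steps accepting it, testing it, and either adding or putting it. Otherwise it spends two steps popping and putting a complete request, or sleeps if there is none. Since $c\ge5$, every request is added or put within four steps of its issue.

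## 4 Algorithm and Analysis

We first describe the tiered thread. We then bound its cost and its stretch, and convert stretch into a bound on running time.

### 4.1 The Tiered I/O Thread

The thread keeps its accepted outstanding requests in sets $S_0,\dots,S_h$, called *tiers*. The *height* $h$ starts at $0$. Each tier also has a doubly linked list of its members, ordered by age.

```
loop                                      // one iteration is a block
    if a new request is waiting: accept it and add it to S[h]
    repeat 12 times                       // one iteration is a round
        if pop(S[h]) returns q:                          // climb
            put(q);  h := h+1;  promote()
        else if h = 0:
            end the block and sleep on S[0]
        else if pop(S[h-1]) returns q:                   // serve
            put(q);  promote()
        else if S[h] has a member:                       // demote
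            move the oldest member of S[h] to S[h-1]
        else:                                            // descend
            h := h-1

promote(): move the youngest member of S[h-1], if any, to S[h]
```

Every operation preserves the invariant that *a request in a higher tier is younger than every request in a lower tier*.

A block is *short* if it ends in sleep, and *full* otherwise. A round has at most five operations, so a block takes at most $B=64$ steps, not counting sleep. In Sections 4.1 and 4.2 we assume $c\ge B$. At most one request is then issued during a block, and each request is accepted by a block that starts within $B$ steps of its issue.

### 4.2 Analysis

A new request enters at the top and may later be demoted through every tier, so promotions alone cannot pay for demotions. We handle this with a potential that weights tiers geometrically. Let $\theta=5/4$ and

$$\Phi=\sum_q\theta^{\mathrm{tier}(q)}+2\theta^h,$$

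where the sum is over the requests in the tiers. Accepting a request adds $\theta^h$. A round that starts at height $h$ lowers $\Phi$ by at least the following amount.

| Round | Decrease |
|---|---|
| climb | $\theta^h-(\theta-1)\theta^h-2(\theta-1)\theta^h=\theta^h/4$ |
| serve | $\theta^{h-1}-(\theta-1)\theta^{h-1}=3\theta^h/5$ |
| demote | $\theta^h-\theta^{h-1}=\theta^h/5$ |
| descend | $2(\theta^h-\theta^{h-1})=2\theta^h/5$ |

**Lemma 1.** *A block that starts at height $h$, and either is full or reaches height $h-4$, lowers $\Phi$ by at least $\theta^h/6$.*

*Proof.* If the block reaches height $h-4$, its descents lower $\Phi$ by at least $2(1-\theta^{-4})\theta^h>\frac76\theta^h$. Otherwise it has twelve rounds, each starting at height at least $h-3$. These lower $\Phi$ by at least $\frac{12}{5}\theta^{h-3}>\frac76\theta^h$. Acceptance adds at most $\theta^h$. ∎

The proof uses only the table and the cost of acceptance. We will apply it to other potentials with these two properties.

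**Lemma 2.** *On $n$ requests, at most $U$ of which are outstanding at once, the tiered thread runs at most $14n+1$ blocks, and $h\le\log_\theta(U+2)$ throughout.*

*Proof.* Each sleep but the last is followed by a block that accepts or delivers a request. Hence there are at most $2n+1$ short blocks. By Lemma 1, a short block raises $\Phi$ only if it accepts a request at height at most $3$, and then by at most $\theta^3<2$. The potential starts at its minimum, and each full block lowers it by at least $1/6$. There are therefore at most $12n$ full blocks.

Initially and after each short block we have $h=0$, so $\Phi\le U+2$. Full blocks lower $\Phi$, so this bound holds at the start of every block. Acceptance adds $\theta^h\le\Phi/2$, and rounds never raise $\Phi$. Thus $2\theta^h\le\frac32(U+2)$ at all times. ∎

We now bound the delay of one request $r$, issued at step $a$ with latency $\ell$. Let $t$ be the start of the first block that begins with $r$ both accepted and complete. Either $r$ is delivered by step $a+\ell+2B$, or $t\le a+\ell+2B$ and $r$ is outstanding at $t$. Assume the latter.

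Call $r$ and all later requests *young*, and all others *old*. Let $m$ be the number of young requests accepted before $t$, so that

$$1\le m\le \ell/c+3.$$

Let $j$ be the tier of $r$ at time $t$, and define

$$\Psi=\sum_{q\text{ young}}\theta^{\mathrm{tier}(q)}+2\theta^h.$$

There may be many tiers above $r$. The next lemma shows that their weight is nevertheless small.

**Lemma 3.** *At time $t$ we have $\Psi\le\theta^{j+1}(m+2)$.*

*Proof.* Consider the moments just after an acceptance or a round. Let $t_0\le t$ be the last such moment at which $h\le\mathrm{tier}(r)+1$. One exists, because $r$ enters the top tier.

Every round between $t_0$ and $t$ ends with $h\ge\mathrm{tier}(r)+2$. A round that ends at height $h$ delivers and moves requests only within tiers $h-1$ and $h$. These rounds therefore leave $r$ in tier $j$ and handle only young requests, and none of them sleeps. So $\Psi$ obeys the table during this period.

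It follows that $\Psi$ does not rise in the remainder of the block containing $t_0$. By Lemma 1 it falls in each later block up to $t$. At $t_0$ we had $h\le j+1$ and at most $m$ young requests, which gives the bound. ∎

After time $t$, the thread may still deliver old requests ahead of $r$. Each such delivery moves a young request out of $r$'s tier, so it also counts as progress.

**Lemma 4.** *Request $r$ is delivered within $36m$ blocks after time $t$.*

*Proof.* Consider the rounds that start at or after $t$ and end with $r$ still outstanding. In each of them, $r$ is on the ready list of its tier. This has two consequences.

(a) A demotion or descent requires the top two ready lists to be empty, so it occurs only if $h\ge\mathrm{tier}(r)+2$. Hence $r$ is never demoted, and $h\ge\mathrm{tier}(r)\ge j$. Only young requests are demoted, and none is demoted into tier $j$. The height never descends to $j$. Also, no round sleeps.

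(b) Every successful pop is from a tier $i\ge\mathrm{tier}(r)$. The request promoted in that round, if any, is young: either $i>\mathrm{tier}(r)$, or $r$ itself remains in $S_i$ after the pop. Old requests therefore stay in tiers at most $j$. A round that delivers an old request must have $i=\mathrm{tier}(r)=j$, and it promotes a young request out of tier $j$.

Let

$$\Psi'=\Psi+\theta^j\cdot(\text{number of young requests in tier }j).$$

No round under consideration raises the second term. A round that delivers an old request lowers that term by $\theta^j$, which is exactly the weight the table credits for the delivery. All other rounds handle only young requests. Thus $\Psi'$ obeys the table.

Acceptance adds $\theta^h$ to $\Psi'$, plus an extra $\theta^j$ if $h=j$. The extra can occur only in the first block, since a round at height $j$ climbs and the height never returns to $j$.

By Lemma 1, apart from this one extra, every block that ends with $r$ outstanding lowers $\Psi'$ by at least $\theta^j/6$. By Lemma 3, the value of $\Psi'$ at time $t$ plus the extra is at most

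$$\theta^j\bigl(\theta(m+2)+m+1\bigr)\le6m\,\theta^j.$$

Since $\Psi'>0$, there are fewer than $36m$ such blocks. ∎

Thus $r$ is delivered by step $a+\ell+2B+36B(\ell/c+3)$. Together with Lemma 2, this proves the following theorem. The argument applies to every execution, so latencies may be chosen adaptively.

**Theorem 5.** *Suppose requests are issued at least $c\ge64$ steps apart, and at most $U\ge2$ are outstanding at once. The tiered thread delivers each request of latency $\ell$ within $\ell+C(\ell/c+1)$ steps of its issue, for an absolute constant $C$. In particular, it has constant stretch. It uses $O(\lg U)$ sets and $O(1)$ amortized operations per request.*

For comparison, the FIFO thread does well when latencies are similar.

**Lemma 6.** *If $c\ge5$ and all latencies lie in $[\lambda,R\lambda]$, the FIFO thread has stretch $O(R)$.*

*Proof.* A request that is never added to the set is delivered within four steps. Let any other request complete at $t$ and be delivered at $t'$. Let $u\le t$ be the start of the thread's busy period containing $[t,t']$.

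During $[u,t']$ the thread accepts at most $(t'-u)/5+O(1)$ requests. The requests it pops completed in $[u,t]$, so they were issued in $[u-R\lambda,t]$. Therefore

$$t'-u\le\tfrac35(t'-u)+\tfrac25(t-u+R\lambda)+O(1),$$

which gives $t'-t\le R\lambda+O(1)$. ∎

### 4.3 Running Time

Delivery times depend on the scheduler's random choices, so we cannot simply quote a bound for fixed latencies. The next proof adapts the potential of Arora, Blumofe and Plaxton [2]. It uses the idea from [13] of letting a pending request grow deeper with time.

**Lemma 7.** *Suppose the I/O threads have stretch $s\ge1$. On any DAG, a greedy scheduler takes at most $T_1/P+sT_\infty$ steps, and uniform proactive work stealing takes $O(T_1/P+sT_\infty)$ steps in expectation.*

*Proof.* Multiply the weight of each heavy edge by $s$. Let the *depth* of a node be one plus the largest weight of a path to it. The depth of an outstanding request is the depth of its setup node plus its age. By the stretch bound, this never exceeds the depth of its put node. All depths are at most $sT_\infty$.

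Call ready nodes and outstanding requests *items*. In each step, every executed node and every outstanding request is replaced by at most two items, each deeper by at least one.

Under a greedy scheduler, each step either executes $P$ nodes or replaces every item. A step of the second kind raises the minimum depth by at least one. This gives the first bound.

For work stealing, let $\phi$ be the sum of $3^{-\text{depth}}$ over all items. A replaced item loses at least a third of its contribution, so $\phi$ never rises. A deque holds the continuations of successive spawns on one path, possibly followed by a resumed node further down that path. Depths therefore increase by at least one from each node to the next, and the top node carries at least $2/3$ of the deque's contribution.

Let $N$ be the number of nonempty deques at the start of a step. There are two cases.

*Case 1: at most $P/2$ workers are thieves, or $N\ge P$.* If at most $P/2$ are thieves, at least $P/2$ nodes execute. Otherwise each nonempty deque is chosen with probability at least $1-e^{-P/(4N)}\ge P/(8N)$. Either way, at least $P/8$ nodes execute in expectation. The expected number of these steps is $O(T_1/P)$.

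*Case 2: more than $P/2$ workers are thieves, and $N<P$.* Each nonempty deque is chosen with probability at least $1-e^{-1/4}>1/5$, and every item outside the deques is replaced. So $\phi$ loses at least a $1/30$ fraction in expectation. Initially $\phi<1$, and $\phi\ge3^{-sT_\infty}$ until the computation ends. The probability of more than $n$ such steps is thus at most $3^{sT_\infty}(29/30)^n$, and their expected number is $O(sT_\infty)$. ∎

Combining Lemma 7 with Theorem 5 and Lemma 6 gives the time bounds.

**Theorem 8.** *Consider a greedy scheduler or uniform proactive work stealing.*

1. *With tiered threads and $c\ge64$, the expected running time is $O(T_1/P+T_\infty)$.*
2. *With FIFO threads, $c\ge5$, and latencies within a factor $R$ of each other, it is $O(T_1/P+RT_\infty)$.*

Theorem 5 holds under any scheduler, including ProWS. The analysis of ProWS in [13] rests on two estimates from [15] that correspond to the two cases above and lose a factor $\lg P$. We have not re-proved those estimates in our model, so we state Theorem 8 only for uniform stealing.

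## 5 Lower Bounds

This section answers three questions: how badly FIFO threads can perform under work stealing, whether another scheduler can compensate, and how many sets constant stretch requires. Hidden constants may depend on $c\ge5$.

### 5.1 Work Stealing with FIFO Threads

A *strand* is a maximal serial piece of a computation between parallel control constructs. A step is *slack* if some worker executes nothing while some ready node waits. We need only two properties of the scheduler.

- **(S1)** A worker that starts a strand runs it to its end without interruption.
- **(S2)** The expected number of slack steps is bounded by a function of $P$ and the number of strands.

Nonpreemptive greedy schedulers have both properties, and so do ProWS and uniform proactive work stealing. To see (S2), note that with $N$ strands there are at most $N+P$ deques. A steal attempt finds a given nonempty deque with probability at least $1/(P(N+P))$, and each success starts a new strand.

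The construction is a pipeline. While one burst holds up the main loop, a constant number of other workers prepare the next bursts.

**Theorem 9.** *Let $P>c$ and $k\ge c$, and consider a scheduler that satisfies (S1) and (S2) and uses FIFO threads. There is a fixed DAG with parallelism $\Theta(k)$, and latencies within a factor $O(k)$ of each other, on which the expected running time is $\Omega(T_1)$.*

*Proof.* Let $g$ be a square that is large in terms of $c$, $P$, $k$ and the function in (S2). Put

$$b=kg,\qquad \Delta=2b+2g,\qquad G=(c-1)\Delta+g\ \ge\ cb.$$

A *generator* is a strand of $G$ nodes, whose first $cb$ nodes make $b$ I/O calls without waiting for the results. The request issued by its $x$-th node has latency $G+g-x$. By (S1), these requests all go to one I/O thread and complete together, $g$ steps after the generator ends.

A *probe* is a parallel loop of $P$ iterations. Each iteration computes for $\sqrt g$ steps, issues a request of latency $g$, and calls `get` on it. The program is:

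```
for j = 1 to k:
    spawn a generator
    if j < c: compute for Δ steps
    else:     compute for 2g steps, then call a probe
sync
```

We have $T_1=\Theta(kb)$. The span is at least $G$ and at most $(c-1)\Delta+4kg+G+g$, so $T_\infty=\Theta(b)$. All latencies lie in $[g,G+g]$, and $(G+g)/g=O(k)$.

There are $O(kP)$ strands, regardless of $g$. By (S2) and Markov's inequality, with probability at least $1/2$ there are at most $g^{1/4}$ slack steps. Assume this event. Write $x\approx y$ if $|x-y|=O(\sqrt g)$, with a constant depending on $c$, $P$ and $k$.

Let $t_j$ be the time at which iteration $j$ of the main loop begins, and $t_{k+1}$ the time at which the loop ends. We prove the following by induction on $j$:

> $t_j\approx(j-1)\Delta$, and by time $t_j$ all requests of generators $1,\dots,j-c$ have been delivered.

This is trivial for $j=1$. Suppose it holds up to $j$. At most $c<P$ generators are then unfinished at any time through iteration $j$. So generators and the serial parts of the main loop wait only in slack steps. In particular, generator $i\le j$ starts at time $\approx t_i$. If $j<c$, the claim for $j+1$ follows.

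Let $j\ge c$ and $i=j-c+1$, and let $p$ be the worker that runs generator $i$. This generator ends at time $\approx t_j+g$, and its burst completes at a time $u\approx t_j+2g$. Generators $i+1,\dots,j$ start while $p$ is busy, so they run on other workers. The first of them to end does so at time $\approx t_j+\Delta+g$.

The probe starts at time $\approx t_j+2g$, when $p$ is no longer running a generator. Until all probe requests are issued, each step is slack or executes a probe node. These requests are therefore issued at times $\approx t_j+2g$. They complete at times $\approx t_j+3g$, which is after $u$.

Worker $p$ issues at least one of them. Suppose instead that it starts no iteration in the first $\sqrt g$ steps of the probe. By (S1), each other worker starts at most one in that period, so some iteration remains unstarted. Each of these steps is then slack or executes one of the probe's $O(P)$ control nodes. This is impossible for large $g$.

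The I/O thread of $p$ spends $2b+O(P)$ steps from time $u$ on the burst, and only then reaches its probe requests. Any other I/O thread that holds probe requests holds nothing else, and delivers them at times $\approx t_j+3g$. Hence

$$t_{j+1}\approx u+2b\approx t_j+\Delta,$$

and the burst of generator $i$ has been delivered by then. This completes the induction.

With probability at least $1/2$, the running time is therefore at least $k\Delta-O(\sqrt g)\ge2kb=\Omega(T_1)$. ∎

Taking $P\ge k$ shows that the factor $R$ in Theorem 8(2) is tight for large $R$. Each experiment in [13] uses a single latency, so $R=1$ and this effect does not arise there.

### 5.2 Arbitrary Schedulers with FIFO Threads

Theorem 9 uses the fact that consecutive I/O calls stay on one worker. We now allow any online scheduler, which may preempt, idle, or choose a worker for each call. In return, the environment is *adaptive*: it chooses completion times and returned data while observing the execution.

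**Theorem 10.** *For every $P\ge1$, $b\ge2$, and online scheduler that uses FIFO threads, an adaptive environment can force running time $\Omega(T_1)$ on a computation of parallelism $\Omega(b/\lg b)$. The program uses only fork-join parallelism and synchronous reads. For a deterministic scheduler, the DAG can be fixed in advance.*

*Proof.* The program has $5Pb+1$ *stages*. A stage is a parallel loop of $b$ iterations, each of which performs one synchronous read. The returned data designate one request of the stage as its *winner*. The winner's iteration calls the next stage, if there is one.

Call a request *open* until the environment fixes its completion time, and let $L=Pb$. The environment considers simultaneous issues in any order and follows three rules.

1. Suppose worker $p$ issues a request in a stage that has no winner yet, and $p$ now has at least $b$ open requests. The new request wins. It and $b-1$ other open requests of $p$ complete five steps later. We call the stage *slow*.
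2. If the last request of a stage is issued and rule 1 has not produced a winner, that request wins and has latency five. We call the stage *fast*.
3. A request still open at age $L$ completes then.

Winners have latency five, and all other requests have latency at most $L+5$. A path contains at most one non-winning request, because only joins follow such a request. Hence $T_\infty=O(Pb\lg b)$, while $T_1=\Theta(Pb^2)$.

Let $\tau_j$ be the time of the first issue in stage $j$. In a slow stage the winner enters the ready list behind $b-1$ other requests, so $\tau_{j+1}\ge\tau_j+b$.

We claim that $\tau_{j+5P}\ge\tau_j+L$. Suppose not. Then fewer than $P$ of the stages $j,\dots,j+5P-1$ are slow, and more than $4P$ are fast. During $[\tau_j,\tau_{j+5P})$, let $x_p$ count the open requests that worker $p$ issued in this interval, and let

$$X=\sum_p\min(x_p,b)\le Pb.$$

Rule 3 applies to none of these requests during the interval. Each of the $b$ issues of a fast stage raises $X$ by one, and its winner lowers $X$ by one. Each slow stage lowers $X$ by at most $b$. Nothing else lowers $X$. At the end of the interval we would have

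$$X>4P(b-1)-Pb\ge Pb,$$

a contradiction.

Applying the claim $b$ times gives running time at least $bL=Pb^2=\Omega(T_1)$. A deterministic scheduler behaves identically when the resulting DAG is fixed in advance. ∎

### 5.3 The Number of Sets

We finally consider a single, arbitrary deterministic I/O thread. It may test requests, move them, and keep one request in several sets. It has no control over when requests are issued.

The thread faces a dilemma. If it keeps many requests in one set, the environment can complete them all and block that set for a long time. If it keeps its sets small, it must revisit most requests individually at many different ages.

**Theorem 11.** *Let $s\ge2$ be an integer and $\Lambda=16c(2s)^{4c+1}$. Suppose a deterministic I/O thread with $k$ sets has stretch $s$ on all inputs of at most $U$ requests issued at least $c$ steps apart. Then $U<\Lambda^{k+1}$. For constant $c$, this means $(k+1)\lg s=\Omega(\lg U)$.*

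*Proof.* Let $D_j=\Lambda^{j+1}$. We prove the following by induction on $j=0,\dots,k$:

> If some $k-j$ sets each have at least $D_j$ entries on their ready lists, the environment can force a violation of the stretch bound within the next $D_j$ steps.

The case $j=k$ has no hypothesis and uses at most $D_k$ requests, so it implies the theorem.

Call the given $k-j$ sets *blocked* and the other $j$ sets *free*. Let $H=D_j/2$. The environment issues $n=H/(2c)$ *fresh* requests, at steps $c,2c,\dots,H/2$ of the period. Consider the run in which none of them completes during the first $H$ steps. A ready list loses at most one entry per step, so each blocked set keeps at least $H$ of its original entries throughout these steps.

*Case 1: after one of these steps, for some $1\le i\le j$, there are $i$ free sets with at least $D_{j-i}$ fresh members each.* The environment stops issuing and completes all fresh requests. Since $D_{j-i}\le H$, there are now $k-(j-i)$ sets with at least $D_{j-i}$ entries each. By induction, a violation follows within $H+D_{j-i}\le D_j$ steps in all.

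*Case 2: this never happens.* This case includes $j=0$. Ordered by their numbers of fresh members, the $i$-th largest free set always has fewer than $D_{j-i}$ of them. So the free sets together always contain at most $Z=2\Lambda^j$ fresh requests.

For $i=0,\dots,4c$, let $\ell_i=4cZ(2s)^i$. The $i$-th *window* of a fresh request consists of the steps at which its age lies in $[\ell_i,s\ell_i]$. The windows of a request are disjoint. They lie within the first $H$ steps, because

$$s\ell_{4c}=4c\Lambda^j(2s)^{4c+1}=H/2.$$

Suppose that every fresh request, in every window, is at some step tested or contained in a free set. If no test, add or remove names the request during a window, it must then lie in a free set throughout that window.

The $i$-th window has at least $\ell_i$ steps. So at most $ZH/\ell_i\le n/2$ requests spend their whole $i$-th window in free sets. Each of the others costs an operation in that window. Summing over $i$ gives at least $(4c+1)n/2>H$ operations in $H$ steps, which is impossible.

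Hence some fresh request $r$ is neither tested nor in a free set during some window $i$. Change the input so that $r$ has latency $\ell_i$. Through age $s\ell_i$, this change affects only the ready lists of blocked sets, and only behind their original entries. Every operation returns the same result as before, so the thread behaves identically. It does not deliver $r$ by age $s\ell_i$, which violates the stretch bound. ∎

## 6 Related Work

**Latency-hiding schedulers.** The closest work is that of Singer, Agrawal and Lee [13], from which we take the architecture and the DAG model. It builds on [10] and [15]. Later work studies priorities for interactive programs [11] and wasted steal attempts [14]. Gast et al. [6] analyze a different delay, the latency of steals. We know of no earlier work–span bound that charges for serial delivery of completions. The greedy argument in Lemma 7 is due to Graham [7] and Brent [4].

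**Adversarial queueing.** It is a basic fact of network calculus that variable delay turns smooth traffic into bursts [5]. In packet networks, FIFO can be unstable at arbitrarily low rates [3], whereas giving priority to the youngest packet is universally stable [1]. The tiered thread approximates that rule. The queueing results assume that a server can select any waiting packet, while our thread must pay to find out which requests are waiting. Grouping objects by age and attending mostly to the young is also the principle of generational garbage collection [9].

**Event delivery.** Systems research has addressed delays in per-core event queues empirically. ZygOS [12] lets cores steal network work from each other. SKQ [16] adds scheduling and priorities to the kernel's event mechanism. The tiered thread uses only operations of the existing `epoll` interface [8] and adds no communication between cores.

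## 7 Conclusion

The order in which completions are delivered can decide whether a latency-hiding runtime obtains linear or constant speedup. In our model, serving one ready list per core in order can lose all parallelism. For I/O calls of sufficiently large constant duration, constant stretch is achievable at constant amortized cost, and $\Theta(\lg U)$ sets are necessary and sufficient for a deterministic thread to achieve it.

We have not optimized the constants or measured an implementation. Theorem 11 concerns the delay of individual requests. It leaves open whether fewer sets suffice for optimal running time when the scheduler and a more flexible I/O thread cooperate.
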